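\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{A cube-root barrier for safe indexing in localized conformal model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find, up to logarithmic factors, the best rate attainable by the safe-index procedure of Wang and Wang (2026) for a uniform scalar covariate, a Gaussian or exponential localizer and a fixed number of models. Errors are averaged over nominal miscoverage levels in $[0.05,0.2]$ and maximized over distributions. With a fine calibration grid, the procedure overcovers by at least a constant multiple of the bandwidth, already for two constant models and a response independent of the covariate. No bandwidth in $[(\log n)^4/n,1]$ and no equispaced grid brings its excess length below order $n^{-1/3}$. A coarse grid attains this rate, up to a factor $(\log n)^2$, for bounded, regular residual distributions that are Lipschitz in the covariate. Sample splitting attains $n^{-2/5}$ with one more derivative, and $n^{-1/2}$ on the examples behind our lower bound.
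\end{abstract}

\section{Introduction}

Split conformal prediction is both valid and sharp: with $n$ calibration points and continuous scores, its coverage lies between $1-\alpha$ and $1-\alpha+1/(n+1)$ \citep{vovk,lei}. Procedures that also choose a model from the calibration data can keep the first property by guarding against every value of the unseen response. It is less clear how much of the second they keep.

We study this question for the localized conformal model selection procedure (LCP-MS) of \citet{ww}. At a working level $\gamma$, it picks the model with the shortest kernel-weighted interval at the test point. The correctly calibrated level depends on the unseen response. LCP-MS brackets that level using surrogate intervals and safe index sets, and reports the union of the intervals selected within the bracket. Wang and Wang prove finite-sample validity and report gains in simulations, but give no upper bound on coverage and no bound on length.

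Efficiency is better understood when one model is chosen for the whole covariate space. \citet{yk} obtain near-optimal width by sample splitting. \citet{lzb} obtain asymptotically optimal width without splitting, using a set of competing models that is a global counterpart of the safe index set. For covariate-dependent choices, \citet{hegazy} give valid selection rules, and \citet{bao} prove asymptotic coverage and optimality for an individualized selector.

For a single model, \citet{min} bound the conditional miscoverage of the localized methods of \citet{guan} and \citet{hb}. In one dimension and under Lipschitz conditions, their rate at bandwidth $h$ is $(nh)^{-1/2}+h$ up to logarithms. \citet{conrad} give related length bounds for the randomized method. In these results the term $h$ is a smoothing bias. \citet{son} bracket the unseen test loss between two envelopes and prove asymptotic exactness for nested prediction sets. None of this work covers a union of locally selected intervals, which are not nested.

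We show that for LCP-MS a term of order $h$ appears \emph{even when there is no bias}. For a uniform scalar covariate and a fine grid of working levels, the worst-case overcoverage, averaged over $\alpha$, is at least of order $h$. In particular it does not vanish at a fixed bandwidth. A coarser grid helps, but only so far. In problems without bias, the best equispaced grid gives a worst-case averaged excess length of order
\[
(nh)^{-1/2}+(h/n)^{1/4},
\]
up to logarithms. This is never below $n^{-1/3}$. We also show that $n^{-1/3}$ is attained, up to logarithms, for regular Lipschitz problems with a fixed number of models. Further smoothness therefore brings LCP-MS no polynomial gain, although it does for sample splitting.

The mechanism is as follows. Let $m=nh$, and suppose the quantile curves of two models cross near level $\alpha$. The selected model then changes along the covariate axis. Near such a change, about $\sqrt m$ calibration points have both models in their safe set, which widens the bracket by $\sqrt m/n$. The level at which the selection changes at the test point fluctuates on the scale $m^{-1/2}$. It thus falls in the bracket with probability about $m/n=h$, and then both intervals are reported. The main difficulty in proving this is that leave-one-out coverage is not monotone in $\gamma$. We control it by showing that every change of model along the axis costs covered points.

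\section{The procedure and its excess length}

Let $N=n+1$, and let $(X_i,Y_i)_{i\le N}$ be independent and identically distributed, with $X_i$ uniform on $[0,1]$. Write $\cD$ for the first $n$ pairs and $\tilde\cD$ for all $N$; a subscript $-i$ removes the $i$th pair. The models $f_k$ are fixed, $R_k=|Y-f_k(X)|$ and $R_{ki}=|Y_i-f_k(X_i)|$. We assume $|Y|,|f_k|\le M$ for some $M\ge2$. The localizer and the grid are
\[
H(x,x')=\kappa\Bigl(\frac{x-x'}h\Bigr),\quad \kappa(u)=e^{-u^2}\text{ or }e^{-|u|},\qquad \Gamma=\{0,g,\dots,1-g\},
\]
where $1/g$ is an integer. Throughout, $m:=nh$ satisfies $(\log n)^4\le m\le n$.

We recall the construction of \citet{ww}. For a sample $\mathcal S$, the interval $C_k(\mathcal S,x,\gamma)$ has centre $f_k(x)$ and radius
\[
\min\Bigl\{t\ge0:\sum_{(X_j,Y_j)\in\mathcal S}H(x,X_j)\bigl(\one\{R_{kj}>t\}-\gamma\bigr)\le0\Bigr\}.
\]
The shortest of these is $C_{\min}(\mathcal S,x,\gamma)$, with ties going to the smallest index. Let $r_{ki}$ be the radius of $C_k(\tilde\cD_{-i},X_i,\gamma)$. For $i\le n$, replacing $R_{kN}$ by $0$ or $\infty$ gives the surrogate intervals $C^-_{ki}$ and $C^+_{ki}$, with radii $r^-_{ki}\le r_{ki}\le r^+_{ki}$. Model $k$ is \emph{safe} at $i$ if $r^-_{ki}\le\min_l r^+_{li}$. Define
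\begin{align*}
L(\gamma)&=\#\{i\le n:Y_i\in C^-_{ki}\text{ for every safe }k\},\\
Q(\gamma)&=\#\{i\le N:Y_i\in C_{\min}(\tilde\cD_{-i},X_i,\gamma)\},\\
U(\gamma)&=\#\{i\le n:Y_i\in C^+_{ki}\text{ for some safe }k\}.
\end{align*}
Whatever $Y_N$ is, an index $i\le n$ counted by $L$ is counted by $Q$, and one counted by $Q$ is counted by $U$. Let $\hat\gamma_L\le\hat\gamma\le\hat\gamma_U$ be the largest grid levels at which $L$, $Q$ and $U+1$, respectively, are at least $N(1-\alpha)$. If no level qualifies, we use an extra level $-g$, at which $C_{\min}:=[-3M,3M]$. The output is
\[
\hat C_\alpha=\bigcup_{\hat\gamma_L\le\gamma\le\hat\gamma_U}C_{\min}(\cD,X_N,\gamma),
\]
with the union taken over grid levels. By exchangeability, the oracle interval $C_{\min}(\cD,X_N,\hat\gamma)$ has coverage at least $1-\alpha$. The overcoverage therefore satisfies
\begin{equation}\label{eq:over}
\Delta(\alpha):=\pr(Y_N\in\hat C_\alpha)-(1-\alpha)\ge\pr\bigl(Y_N\in\hat C_\alpha\setminus C_{\min}(\cD,X_N,\hat\gamma)\bigr).
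\end{equation}

Let $F_k(\cdot\mid x)$ be the conditional distribution function of $R_k$, and $q_k^*(x,\alpha)$ its $(1-\alpha)$-quantile. For a problem $P$, meaning a distribution together with the models, we compare with the locally best model:
\[
\ell^*(\alpha)=2\,\E\min_kq^*_k(X,\alpha),\qquad
\cE(P)=\int_{\cA}\bigl\{\E|\hat C_\alpha|-\ell^*(\alpha)\bigr\}\,d\alpha,\qquad\cA=[\tfrac1{20},\tfrac15].
\]

In the proofs $n$ is large. We divide $[0,1]$ into $\lceil1/h\rceil$ equal cells $I_z$, whose length lies in $[h/2,h]$, and put $W(x)=\sum_{j\le N}H(x,X_j)$. Let $\cG$ be the event that every interval $J\subseteq[0,1]$ contains between $n|J|/2-c_0\log n$ and $2n|J|+c_0\log n$ covariates. Chernoff's inequality and a union bound give $\pr(\cG)\ge1-n^{-10}$ for a suitable absolute $c_0$. On $\cG$, each cell holds at most $3m$ points, $W\asymp m$ and $|W'|\lesssim m/h$.

\section{A lower bound for safe indexing}

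Let $\cP_0$ consist of the problems with two models $f_1\equiv0$ and $f_2\equiv1$, in which $Y$ is independent of $X$, takes values in $[0,1]$, and has a density between $1/2$ and $2$ there.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$ and all $h,g$ as above.
\begin{enumerate}
\item[(a)] If $g\le m^{-1/2}$, then $\int_{\cA}\Delta(\alpha)\,d\alpha\ge ch$ for some $P\in\cP_0$.
\item[(b)] For every $g$,
\[
\sup_{P\in\cP_0}\cE(P)\ge c\Bigl\{g+\frac1{\sqrt{nh}}+\min\Bigl(h,\frac1g\sqrt{\frac hn}\Bigr)\Bigr\}\ge cn^{-1/3}.
\]
\end{enumerate}
Moreover, if $h$ is fixed and $g=g_n\le m^{-1/2}$, then $\limsup_n\sup_{P\in\cP_0}\Delta(\alpha)\ge ch$ for almost every $\alpha\in\cA$.
\end{theorem}

The proof uses four lemmas. In this section $P\in\cP_0$ and implied constants are absolute. In Lemmas~\ref{lem:reg}--\ref{lem:gauss} we condition on covariates satisfying $\cG$. Define the local tail functions and quantiles
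\[
T_k(t,x)=\frac1{W(x)}\sum_{j\le N}H(x,X_j)\one\{R_{kj}>t\},\qquad q_k(x,u)=\min\{t\ge0:T_k(t,x)\le u\},
\]
with $\min\emptyset=\infty$, and let $\bar T_k(t)=\pr(R_k>t)$.

\begin{lemma}\label{lem:reg}
There are random variables $\Lambda_z\ge1$, whose moments of each order are uniformly bounded, such that for all $k,t$ and all $x,x'\in[0,1]$ within distance $h$ of $I_z$,
\[
|T_k(t,x)-\bar T_k(t)|\le\frac{\Lambda_z}{\sqrt m},\qquad
|T_k(t,x)-T_k(t,x')|+\Bigl|\frac1{W(x)}-\frac1{W(x')}\Bigr|\le\frac{\Lambda_z|x-x'|}{h\sqrt m}.
\]
Also, for every interval $E$, at most $3m\pr(Y\in E)+\Lambda_z\sqrt m$ observations lie in $I_z\times E$.
\end{lemma}

\begin{proof}
Let
\[
\xi_z=m^{-1/2}\sup_{J,E}\Bigl|\sum_{X_j\in J}\bigl(\one\{Y_j\in E\}-\pr(Y\in E)\bigr)\Bigr|,
\]
where $J\subseteq I_z$ and $E$ are intervals. Adding the observations in the order of their covariates makes the supremum over $E$ of the absolute partial sums a submartingale. The Doob and Dvoretzky--Kiefer--Wolfowitz inequalities therefore bound every moment of $\xi_z$.

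On $I_{z'}$, the functions $\kappa((x-\cdot)/h)$ and $\kappa'((x-\cdot)/h)$ have supremum and total variation $O(e^{-|z-z'|/2})$. By summation by parts, both $W(T_k-\bar T_k)$ and $h$ times its derivative in $x$ are $O(\sqrt m\sum_{z'}e^{-|z-z'|/2}\xi_{z'})$. In view of the bounds on $W$ and $W'$, we may take $\Lambda_z$ to be a large multiple of $1+\sum_{z'}e^{-|z-z'|/2}\xi_{z'}$.
\end{proof}

Leaving out a point amounts to a small change of level. For a working level $\gamma$ and $e\in\{0,1\}$, put
\[
q_k^e(x,v)=q_k\Bigl(x,\gamma+\frac{e-\gamma}{W(x)}+v\Bigr),
\]
which is non-increasing in $e$ and $v$. The radius $r_{ki}$ is the least $t$ with $T_k(t,X_i)\le\gamma+(\one\{R_{ki}>t\}-\gamma)/W(X_i)$. If $q_k^1(X_i,0)<R_{ki}$, it equals $q_k^1(X_i,0)$. Otherwise it equals $q_k^0(X_i,0)\ge R_{ki}$. Thus
\begin{equation}\label{eq:loo}
r_{ki}=q_k^e(X_i,0)\quad\text{with }e=\one\{R_{ki}>r_{ki}\}.
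\end{equation}
Fix $\sigma=c_1/m$, with $c_1\le1$ so small that $\sigma\le1/(4W)$ on $\cG$, and let $\rho_z=\sigma h\sqrt m/\Lambda_z$. For $x,x'$ as in Lemma~\ref{lem:reg},
\begin{equation}\label{eq:shift}
|x-x'|\le\rho_z\quad\Longrightarrow\quad q_k^e(x',v+\sigma)\le q_k^e(x,v).
\end{equation}

The next lemma controls $Q^*(\gamma)=\max\{Q(\gamma'):\gamma'\in\Gamma,\ \gamma'\ge\gamma\}$, where an empty maximum is zero.

\begin{lemma}\label{lem:loc}
For $\gamma\in[1/25,1/3]$ we have $\|(Q^*(\gamma)-N(1-\gamma))_+\|_2\lesssim N/\sqrt m$. If also $\gamma\in\Gamma$, then $\E|Q(\gamma)-N(1-\gamma)|\lesssim N/\sqrt m$. Consequently, for $\alpha\in\cA$ and $2g\le s\le1/100$,
\[
\pr(\hat\gamma<\alpha-s)\lesssim\frac1{s\sqrt m},
\]
and $\E(\hat\gamma-\alpha)_+\lesssim m^{-1/2}$ for every $g$.
\end{lemma}

\begin{proof}
Say that $i$ has type $k$ if $\bar T_k(R_{ki})<\gamma$. Each type has probability $\gamma$. The types are disjoint, since they correspond to opposite tails of $Y$. Fix a cell $I_z$, containing $N_z$ points. Call a type-$k$ point in it exceptional if $\bar T_k(R_{ki})\ge\gamma-\Lambda_z/\sqrt m$. By Lemma~\ref{lem:reg}, at most $8\Lambda_z\sqrt m$ points are exceptional, and every other type-$k$ point has $R_{ki}>r_{ki}$ at every level $\gamma'\ge\gamma$.

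Fix such a working level $\gamma'$. Let $E_k$ be the set of covariates of the non-exceptional type-$k$ points in the cell that $Q(\gamma')$ counts. At these points the other model is selected and covers the response. We claim that $E_1$ and $E_2$ are more than $\rho_z$ apart. Indeed, if $x\in E_2$, $x'\in E_1$ and $|x-x'|\le\rho_z$, then \eqref{eq:loo}, \eqref{eq:shift} and $\sigma\le1/W$ give the contradiction
\[
q_1^0(x,0)\le q_2^1(x,0)\le q_2^0(x,\sigma)\le q_2^0(x',0)<q_1^1(x',0)\le q_1^0(x',\sigma)\le q_1^0(x,0).
\]

List $E_1\cup E_2$ in increasing order, and suppose the type changes $r$ times. The changes define $r$ open gaps, each longer than $\rho_z$ and disjoint from $E_1\cup E_2$. Each of the remaining $r+1$ intervals of the cell avoids one of $E_1,E_2$. Apart from exceptional points, $Q(\gamma')$ therefore misses all points of one type in each of these intervals, and all points of both types in each gap.

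Put $d_k(J)=\sum_{X_j\in J}(\one\{j\text{ has type }k\}-\gamma)$. The number of missed points in the cell is at least
\begin{equation}\label{eq:missed}
\gamma N_z+\gamma\,\#\{\text{points in gaps}\}-\sum_{k,J}|d_k(J)|-8\Lambda_z\sqrt m,
\end{equation}
where $J$ ranges over the $2r+1$ intervals. Let $V_z$ be the supremum of $\sum_{k,J}d_k(J)^4$ over all partitions of $I_z$ into intervals. The inequality of \citet{lep} bounds the $L^p$ norm of the $4$-variation of a martingale by a constant times the $L^p$ norm of its last term, for each $1<p<\infty$. Hence $V_z/m^2$ has bounded moments of every order.

Set $\theta=\gamma n\rho_z/16\asymp\sqrt m/\Lambda_z$. Suppose that $n\rho_z\ge4c_0\log n$. Then each gap holds at least $n\rho_z/4$ points, so the second term in \eqref{eq:missed} is at least $4r\theta$. Since $|d|\le\theta+d^4/\theta^3$, the sum in \eqref{eq:missed} is at most $(4r+2)\theta+V_z/\theta^3$. The terms in $r$ cancel, and the cell contributes at most
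\[
(1-\gamma)N_z+O\bigl(\Lambda_z^3(1+V_z/m^2)\sqrt m\bigr)
\]
to $Q(\gamma')$. If instead $n\rho_z<4c_0\log n$, then $\Lambda_z\gtrsim m^{1/4}$, and the same bound follows from $N_z\le3m$. This bound does not depend on $\gamma'$. Summing over the $O(N/m)$ cells proves the first assertion.

The response $Y_i$ is independent of its leave-one-out interval. By \eqref{eq:loo} and Lemma~\ref{lem:reg}, $\E Q(\gamma)\ge N(1-\gamma)-O(N/\sqrt m)$. Together with the first assertion, this proves the second. The bound on $\pr(\hat\gamma<\alpha-s)$ is Markov's inequality at a grid level in $[\alpha-s,\alpha-s/2]$. Finally, the first assertion at level $\min(\alpha+s,1/3)$ gives $\pr(\hat\gamma\ge\alpha+s)\lesssim1/(ms^2)$ for $0<s\le1$, which we integrate.
\end{proof}

Let $x_0=X_N$. Let $x_1$ and $x_2$ lie at distances $h/4$ and $h/2$ from $x_0$, on a side where both are in $[0,1]$. Define
\[
D(x,s)=\sqrt m\,\bigl\{T_2(1-s,x)-T_1(1-s,x)-\bar T_2(1-s)+\bar T_1(1-s)\bigr\}.
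\]

\begin{lemma}\label{lem:gauss}
There are absolute constants $p>0$ and $\delta\in(0,1/100]$ such that, for every interval $J\subseteq[1/25,1/3]$ of length at most $\delta$, each of the following events has probability at least $p$:
\begin{enumerate}
\item[(i)] $Y_N\ge49/50$, and for all $s\in J$, $|D(x_0,s)|\le1/2$, $D(x_1,s)\ge6$ and $D(x_2,s)\le-6$;
\item[(ii)] $D(x_0,s)\le-3$ for all $s\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D$ as a sum of centred terms and omit the term $j=N$. This changes $D$ by $O(m^{-1/2})$ and makes it independent of $Y_N$. Let $s_0$ be the left endpoint of $J$. The vector $(D(x_a,s_0))_{a=0,1,2}$ is a sum of independent centred vectors of size $O(m^{-1/2})$.

Its covariance matrix has eigenvalues of order one. To see the lower bound, note that the variance of $\one\{Y<s_0\}-\one\{Y>1-s_0\}$ is bounded below. Also, $\kappa(u)$, $\kappa(u-1/4)$ and $\kappa(u-1/2)$ are linearly independent on $[0,1/2]$, so on $\cG$ the matrix $m^{-1}\sum_{j\le n}H(x_a,X_j)H(x_b,X_j)$ is uniformly positive definite.

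By the multivariate Berry--Esseen theorem, the vector lies in each of the sets $(-\frac14,\frac14)\times(7,\infty)\times(-\infty,-7)$ and $(-\infty,-4)\times\mathbb R^2$ with probability at least some absolute $p_1>0$. Symmetrization and L\'evy's maximal inequality give $\E\sup_{s\in J}|D(x_a,s)-D(x_a,s_0)|\lesssim\sqrt\delta$. Choose $\delta$ so that all three suprema are at most $1/8$ with probability at least $1-p_1/2$. Since $\pr(Y_N\ge49/50)\ge1/100$, we may take $p=p_1/200$.
\end{proof}

We will turn these events into statements about selection as follows. The jumps of $T_k(\cdot,x)$ are at most $1/W(x)$. So, for $u,u'\in(0,1)$ with $|u-u'|\le1/W(x)$,
\begin{equation}\label{eq:win}
T_l(t,x)-T_k(t,x)\ge\frac1{2\sqrt m}\ \text{ at }t=q_k(x,u)\quad\Longrightarrow\quad q_k(x,u)<q_l(x,u').
\end{equation}
We describe the distribution of $Y$ by the function $\psi$ in
\[
\pr(Y\le s)=s+\psi(s)/\sqrt m.
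\]
Then $\bar T_1(1-s)=s-\psi(1-s)/\sqrt m$ and $\bar T_2(1-s)=s+\psi(s)/\sqrt m$. The last lemma gives the cost of one shallow crossing of these curves.

\begin{lemma}\label{lem:block}
There is an absolute constant $\lambda\ge2$ with the following property. Suppose that $\max(g,\lambda/\sqrt m)\le\tau\le\delta/10$ and $J=[a,a+10\tau]\subseteq\cA$. If $\psi(s)=(a+5\tau-s)/\tau$ on $J$ and $\psi=0$ on $[1/2,1]$, then
\[
\int_J\Delta(\alpha)\,d\alpha\gtrsim\sqrt m/n.
\]
\end{lemma}

\begin{proof}
Condition on covariates satisfying $\cG$, and let $I_z$ contain $x_0$. Choose grid levels $\gamma_1\in[a+\tau,a+2\tau]$ and $\gamma_2\in[a+7\tau,a+8\tau]$. For a large constant $\lambda_0$, put $\rho=\sigma h\sqrt m/\lambda_0$ and $A=n\rho/2000$. Intersect event (i) of Lemma~\ref{lem:gauss} with three further events. The first is $\Lambda_z\le\lambda_0$, which gives $\rho\le\rho_z$. The second is
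\begin{equation}\label{eq:four}
\begin{aligned}
Q(\gamma_1)&\ge N(1-a-9\tau/4),&\qquad Q^*(a+3\tau)&\le N(1-a-11\tau/4),\\
Q(\gamma_2)&\ge N(1-a-33\tau/4),& Q^*(a+9\tau)&\le N(1-a-35\tau/4).
\end{aligned}
\end{equation}
The third is that every subinterval of $[0,1]$ of length $\rho/2$ holds at least $A$ points with $Y_i\le1/50$.

The first event fails with probability $O(1/\lambda_0)$ and, by Lemma~\ref{lem:loc}, the second with probability $O(1/\lambda)$. The third fails with probability $o(1)$, by Hoeffding's inequality and a union bound, since $n\rho\asymp\sqrt m\ge(\log n)^2$. Choosing first $\lambda_0$ and then $\lambda$ large leaves an event of probability at least $p/2$. We work on this event.

Let $\gamma\in[a+\tau,a+9\tau]$. Lemma~\ref{lem:reg} and $|\psi|\le5$ on $J$ show, for $\lambda$ large, that
\begin{equation}\label{eq:range}
|1-q_k(x,u)-\gamma|\le\tau/2\quad\text{whenever }|x-x_0|\le h,\ |u-\gamma|\le2/W(x).
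\end{equation}
In particular these radii lie in $(1/50,49/50)$.

\emph{The selection changes at the test point.} By \eqref{eq:loo}, \eqref{eq:win}, \eqref{eq:range} and $|D(x_0,\cdot)|\le1/2$, model 1 is selected at $x_0$ at all levels in $[a+\tau,a+3\tau]$, and model 2 is selected at $\gamma_2$. Let $\gamma^\circ$ be the first grid level after $\gamma_1$ at which model 2 is selected. Then $a+3\tau<\gamma^\circ\le\gamma_2$.

\emph{The upper count is too large at every nearby level.} We claim that
\begin{equation}\label{eq:gap}
U(\gamma)+1\ge Q(\gamma)+A\qquad\text{for all }\gamma\in\Gamma\cap[a+\tau,a+9\tau].
\end{equation}
By \eqref{eq:win} and event (i), the inequality $q_1^0(x,\sigma)\le q_2^1(x,-\sigma)$ holds at $x_1$ and fails at $x_2$. Hence the segment between $x_1$ and $x_2$ contains an interval of length $\rho/2$, each point of which is within $\rho$ of a point $x'$ where the inequality holds and of a point $x''$ where it fails. Take $X_i$ in this interval with $Y_i\le1/50$. By \eqref{eq:loo} and \eqref{eq:shift},
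\[
r_{1i}=q_1^0(X_i,0)\ge q_1^0(x'',\sigma)>q_2^1(x'',-\sigma)\ge q_2^1(X_i,0)=r_{2i}.
\]
So model 2 is selected at $i$. Its interval misses $Y_i$, and $Q$ does not count $i$.

Now let $v=H(X_i,x_0)/W(X_i)$. Since $H(X_i,x_0)\ge e^{-1/2}$, we have $v\ge2\sigma$. At the radii in \eqref{eq:range}, $R_{1N}$ exceeds the threshold and $R_{2N}$ does not. Therefore $r^-_{1i}=q_1^0(X_i,v)$ and $r^+_{2i}=q_2^1(X_i,-v)$, and
\[
r^-_{1i}\le q_1^0(X_i,2\sigma)\le q_1^0(x',\sigma)\le q_2^1(x',-\sigma)\le q_2^1(X_i,-2\sigma)\le r^+_{2i}.
\]
So model 1 is safe at $i$, and $U$ counts $i$. There are at least $A$ such indices, which proves \eqref{eq:gap}.

\emph{The bracket contains the change.} By \eqref{eq:four}, $Q^*(\gamma^\circ)\ge Q(\gamma_2)>Q^*(a+9\tau)$. Hence $Q^*(\gamma^\circ)=Q(\gamma')$ for some $\gamma'\in[\gamma^\circ,a+9\tau)$. Consider the levels $\alpha$ satisfying
\[
Q^*(\gamma^\circ)<N(1-\alpha)\le Q^*(\gamma^\circ)+A.
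\]
Since $A\le\sqrt m\le N\tau/2$, \eqref{eq:four} shows that they lie in $J$ and satisfy $N(1-\alpha)\le Q(\gamma_1)$. For each of them, using \eqref{eq:gap} at $\gamma'$,
\[
\gamma_1\le\hat\gamma<\gamma^\circ\le\gamma'\le\hat\gamma_U.
\]
The oracle interval thus uses model 1 and misses $Y_N$. But $\hat C_\alpha$ also contains the model-2 interval at $\gamma^\circ$, which covers $Y_N$. These levels have Lebesgue measure $A/N\asymp\sqrt m/n$, so \eqref{eq:over} and Fubini's theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Pi=\min(h,g^{-1}\sqrt{h/n})$. Suppose first that $g\le\delta/10$, and let $\tau=\max(g,\lambda/\sqrt m)$. Let $\psi$ be the triangular wave with $\psi(0)=0$, slopes $\pm1/\tau$ and extreme values $\pm5$, set to zero after its last zero in $[0,1/2]$. The resulting problem lies in $\cP_0$. The interval $\cA$ contains of order $1/\tau$ descending stretches of $\psi$, and Lemma~\ref{lem:block} applies to each. Since $\Delta\ge0$,
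\begin{equation}\label{eq:wave}
\int_{\cA}\Delta(\alpha)\,d\alpha\gtrsim\frac{\sqrt m}{n\tau}\asymp\Pi.
\end{equation}
This proves (a). For fixed $h$ and $g\le m^{-1/2}$, the same argument gives $\int_J\Delta\ge ch|J|$ for every interval $J\subseteq\cA$ and all large $n$. The reverse Fatou lemma and Lebesgue's differentiation theorem then give the last assertion of the theorem.

For (b), write $S=\sup_{\cP_0}\cE$. Unless it equals $[-3M,3M]$, the output is $[-r_1,r_1]\cup[1-r_2,1+r_2]$ up to a null set, where $r_k\in[0,1]$ and $r_k=0$ for an absent model. Hence either $|\hat C_\alpha|\ge2$, or $r_1+r_2<1$ and
\begin{equation}\label{eq:len}
\pr(Y_N\in\hat C_\alpha\mid\cD,X_N)=\tfrac12|\hat C_\alpha|+\{\psi(r_1)-\psi(1-r_2)\}/\sqrt m.
\end{equation}
We apply this to three choices of $\psi$.

For the triangular wave, $\ell^*(\alpha)\le2(1-\alpha)$, so $\E|\hat C_\alpha|-\ell^*(\alpha)\ge2\Delta(\alpha)-20/\sqrt m$. By \eqref{eq:wave}, $\Pi\lesssim S+m^{-1/2}$ when $g\le\delta/10$. For larger $g$ we simply have $\Pi\lesssim m^{-1/2}$.

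Next take $\psi=0$. Then $\ell^*(\alpha)=2(1-\alpha)$, and validity and \eqref{eq:len} show that the excess length is non-negative at every $\alpha$. At least half of $\cA$ is at distance $g/100$ or more from $g\mathbb Z$. For such $\alpha$, let $\alpha_-$ be the preceding grid level. Then $\hat\gamma-\alpha_-\le101(\hat\gamma-\alpha)_+$, so Lemma~\ref{lem:loc} gives $\E\hat\gamma\le\alpha-g/100+O(m^{-1/2})$. Lemma~\ref{lem:reg} and \eqref{eq:loo} give $\E|\hat C_\alpha|\ge2(1-\E\hat\gamma)-O(m^{-1/2})$. Thus $S\ge0$ and $g\lesssim S+m^{-1/2}$.

It remains to show that $S\gtrsim m^{-1/2}$. For $g>\delta/10$ this follows from the previous paragraph. Otherwise let $\psi=1$ on $[0.01,0.99]$, falling linearly to zero at $0$ and $1$. Then $\ell^*(\alpha)=2(1-\alpha-m^{-1/2})$. Let $\Omega$ be the event that $|\hat C_\alpha|\ge2$ or $r_2\ge0.01$. By \eqref{eq:len}, the conditional coverage is at most $|\hat C_\alpha|/2+m^{-1/2}$. On $\Omega$ it is at most $|\hat C_\alpha|/2$, because $\psi$ is non-decreasing on $[0,0.99]$. Validity now gives
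\[
\E|\hat C_\alpha|-\ell^*(\alpha)\ge2\pr(\Omega)/\sqrt m.
\]
By Lemma~\ref{lem:loc}, $|\hat\gamma-\alpha|\le\delta/4$ with probability $1-o(1)$. Combine this with Lemma~\ref{lem:reg}, with \eqref{eq:win}, and with Lemma~\ref{lem:gauss}(ii) for $J=[\alpha-\delta/2,\alpha+\delta/2]$. With probability at least $p-o(1)$, the oracle interval uses model 2 and has radius above $1/2$. Hence $\pr(\Omega)\ge p/2$.

This proves the first inequality in (b). For the second, $m^{-1/2}\ge n^{-1/3}$ if $h\le n^{-1/3}$. Otherwise both $h$ and $g+g^{-1}\sqrt{h/n}\ge2(h/n)^{1/4}$ exceed $n^{-1/3}$.
\end{proof}

Two remarks show the scope of the argument. First, tighter surrogates would not remove the barrier. The $A$ indices in \eqref{eq:gap} really are covered by the oracle rule when $Y_N$ is replaced by $0$. Theorem~\ref{thm:lower} therefore still holds if $L$ is replaced by any lower bound on $Q$ computed from $(\cD,X_N)$, and $U$ by the exact pointwise count
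\[
\#\bigl\{i\le n:Y_i\in C_{\min}(\cD_{-i}\cup\{(X_N,y)\},X_i,\gamma)\text{ for some }y\in[0,1]\bigr\}.
\]

Second, the oscillation of $\psi$ serves only to affect many levels at once. Fix one problem in $\cP_0$ with a smooth density, such that $\pr(Y\le s)=s+(0.1-s)/\lambda$ near $s=0.1$ and $\pr(Y\le s)=s$ for $s\ge1/2$. Whenever $g\le m^{-1/2}$ and $n$ is large, Lemma~\ref{lem:block} with $\tau=\lambda/\sqrt m$ gives a level $\alpha=0.1+O(m^{-1/2})$ at which $\Delta(\alpha)\gtrsim h$.

\section{A matching upper bound and a comparison with splitting}

Let $\cP(K,M,b)$ be the class of problems with at most $K$ models and $|Y|,|f_k|\le M$ that satisfy the following conditions.
\begin{itemize}
\item For $k\ne l$, $f_k(X)\ne f_l(X)$ almost surely.
\item Given $X=x$, the response has a density bounded by $M$, and each $R_k$ is supported on an interval starting at $0$, on which its density is at least $1/M$.
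\item Each $F_k(t\mid x)$ is $b$-Lipschitz in $x$.
\end{itemize}
For $K\ge2$ and $b\ge0$, this class contains $\cP_0$. In this section implied constants depend only on $K$ and $M$.

\begin{theorem}\label{thm:upper}
Let $g\ge m^{-1/2}$ and $\varepsilon=bh+m^{-1/2}\log n$. Then, for every $P\in\cP(K,M,b)$,
\[
\cE(P)\lesssim g+\varepsilon+\frac{\varepsilon h\log n}{g}.
\]
\end{theorem}

\begin{proof}
Lengths are at most $6M$, so we may assume that $g$ and $\varepsilon$ are small. We consider grid levels $\gamma\ge1/25$. On $\cG$, the weighted residual distribution at each $X_i$ has bias $O(bh)$. Hoeffding's inequality on a net of thresholds bounds its stochastic error by $O(\sqrt{\log n/m})$. Thus, with probability $1-O(n^{-5})$, for all $i,k$ and $\gamma$,
\begin{equation}\label{eq:radii}
r_{ki}\text{ and (for $i\le n$) }r^\pm_{ki}\text{ are within }O(\varepsilon)\text{ of }q_k^*(X_i,\gamma).
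\end{equation}
Also, $q_k^*(\cdot,\gamma)$ varies by $O(\varepsilon)$ on a cell, and the residual densities are at most $2M$. The main step is to prove that
\begin{equation}\label{eq:UL}
\E\{U(\gamma)-L(\gamma)\}\lesssim\varepsilon m\log n.
\end{equation}

Fix $i\le n$, put $w=H(X_i,X_N)$, and let
\[
S_k(t)=\sum_{j\le n,\,j\ne i}H(X_i,X_j)(\one\{R_{kj}>t\}-\gamma).
\]
The radii $r^-_{ki}$ and $r^+_{ki}$ are the first points at which $S_k\le w\gamma$ and $S_k\le-w(1-\gamma)$, respectively. On $\cG$ we have $S_k(0)>1$, since $1-\gamma\ge m^{-1/2}$, and $S_k(\infty)<-1$. So both radii are calibration residuals, and radii of different models are almost surely distinct. Since the jumps of $S_k$ are at most one, $|S_k|\le2$ on $[r^-_{ki},r^+_{ki}]$.

\emph{Distant points.} Suppose that $|X_i-X_N|>10h\log n$, so that $w\le n^{-10}$. If $r^-_{ki}\ne r^+_{ki}$, then $|S_k(R_{kj'})|\le n^{-10}$ for some $j'$. On $\cG$ there is an index $j\notin\{i,j',N\}$ with $h/4\le|X_j-X_i|\le h/2$. For fixed $j,j'$, and given all observations other than the $j$th, the inequality confines $H(X_i,X_j)$ to two intervals of length $O(n^{-9})$. Since $|\kappa'|$ is bounded below on $[1/4,1/2]$, this has probability $O(n^{-9})$. By a union bound, outside an event of probability $O(n^{-6})$, every distant point has equal surrogates and just one safe model. It then contributes nothing to $U-L$.

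\emph{Nearby points.} Condition on covariates satisfying $\cG$. The remaining points lie in $O(\log n)$ cells. If $i$ contributes to $U-L$, then $Y_i\in C^+_{ki}\setminus C^-_{li}$ for some safe $k,l$. We may restrict to the event that the surrogate radii at $i$ satisfy \eqref{eq:radii}; this event does not involve $Y_i$. The case $k=l$ then has probability $O(\varepsilon)$.

Let $k\ne l$ and $X_i\in I_z$. If both models are safe, then $[r^-_{ki},r^+_{ki}]$ and $[r^-_{li},r^+_{li}]$ intersect. Hence these four radii, and $q_k^*(x,\gamma)$ and $q_l^*(x,\gamma)$ for all $x\in I_z$, lie in a deterministic interval $[t_-,t_+]$ of length $O(\varepsilon)$, centred at the value of $q_k^*(\cdot,\gamma)$ at the midpoint of the cell. We need only consider cells in which the population quantiles have this property. Put
\[
B=\{R_k<t_-,\,R_l>t_+\},\quad B'=\{R_l<t_-,\,R_k>t_+\},\quad\pi(x)=\min\{\pr(B\mid x),\pr(B'\mid x)\}.
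\]
On such a cell $F_k(t_-\mid x)-F_l(t_-\mid x)=O(\varepsilon)$, so $\pr(B\mid x)-\pr(B'\mid x)=O(\varepsilon)$. Given the other observations, with radii in $[t_-,t_+]$, the event $Y_i\in C^+_{ki}\setminus C^-_{li}$ thus has probability at most $\pi(X_i)+O(\varepsilon)$.

To bound the chance that both models are safe, generate the other calibration responses in the cell as follows. Mark $j$ with probability $2\pi(X_j)$. If $j$ is marked, toss a fair coin and draw $Y_j$ conditionally on $B$ or on $B'$. If not, draw it from the remaining part of its law. Given the marks and all unmarked responses, on $[t_-,t_+]$ we have
\[
S_k=S_k^0+Z,\qquad S_l=S_l^0-Z.
\]
Here $S^0_k$ and $S^0_l$ are fixed non-increasing functions, and $Z$ is the total weight of the marked points assigned to $B'$.

Safety of both models requires $|S_k(t)|,|S_l(t)|\le2$ at a common $t\in[t_-,t_+]$. Suppose this holds for $(Z,t)$ and for $(Z',t')$ with $Z'>Z+4$. The bounds on $S_k$ force $t'>t$, while those on $S_l$ force $t'<t$. So $Z$ is confined to an interval of length $4$. By the Littlewood--Offord inequality of \citet{erdos}, a sum of $\nu$ fair coins with weights at least $e^{-1}$ lies in such an interval with probability $O((1+\nu)^{-1/2})$.

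Let $\mu=\sum_{j\le n,\,X_j\in I_z}\pi(X_j)\le3m$. The number of marks is a sum of independent indicators with mean at least $2\mu-1$. By Chebyshev's inequality, the last probability averages to $O((1+\mu)^{-1/2})$. Summing over $i$, the cell contributes $O(\sqrt\mu+\varepsilon m)=O(\varepsilon m)$. This proves \eqref{eq:UL}.

\emph{The oracle level.} We use the covariance argument of \citet{rw} for leave-one-out estimates. Let $\chi_i$ indicate that $Q(\gamma)$ counts $i$, let $p_i$ be its expectation given everything except $Y_i$, and put $\zeta_i=\chi_i-p_i$. Let primes denote the same quantities after $Y_N$ is redrawn given $X_N$. For $i\le n$ we have $\E\zeta_i'\zeta_N=0$, so $|\E\zeta_i\zeta_N|\le2\pr(\chi_i\ne\chi_i')$. If $\chi_i\ne\chi'_i$, then $i$ contributes to $U-L$. By exchangeability,
\[
\E\Bigl(\sum_{i\le N}\zeta_i\Bigr)^2\le N+2N\,\E\{U(\gamma)-L(\gamma)\}.
\]
Under \eqref{eq:radii}, $p_i=1-\gamma+O(\varepsilon)$. Therefore
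\[
\|Q(\gamma)/N-(1-\gamma)\|_2\lesssim\eta:=\varepsilon+\sqrt{\varepsilon h\log n}.
\]
Applying this at a grid level in $[\alpha-s,\alpha-s/2]$ gives $\pr(\hat\gamma<\alpha-s)\lesssim\eta^2/s^2$ for $\alpha\in\cA$ and $2g\le s\le1/100$. Thus $\E(\alpha-\hat\gamma)_+\lesssim g+\eta$ and $\pr(\hat\gamma<1/25)\lesssim\eta$. The quantile $q_k^*(x,\cdot)$ is non-increasing and $M$-Lipschitz, so by \eqref{eq:radii} the oracle interval has expected length at most $\ell^*(\alpha)+O(g+\eta)$.

\emph{The bracket.} The output equals the oracle interval unless $\hat\gamma_L\ne\hat\gamma_U$. In that case $L(\gamma)<N(1-\alpha)\le U(\gamma)+1$ at $\gamma=\hat\gamma_U$. By \eqref{eq:UL},
\[
\int_{\cA}\pr(\hat\gamma_L\ne\hat\gamma_U)\,d\alpha\lesssim\eta+\sum_{\gamma\in\Gamma,\,\gamma\ge1/25}\frac{\E\{U(\gamma)-L(\gamma)\}+1}{N}\lesssim\eta+\frac{\varepsilon h\log n}g.
\]
Since $\sqrt{\varepsilon h\log n}\le g+\varepsilon h(\log n)/g$, the theorem follows.
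\end{proof}

For $b=0$, Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to a factor $(\log n)^2$ at every admissible $h$ and every $g\ge m^{-1/2}$. Optimizing over all $g$ gives the order $(nh)^{-1/2}+(h/n)^{1/4}$, attained by a mesh of that same order. For fixed $K\ge2$, $M$ and $b$, the choice $h=n^{-1/3}$ and $g=1/\lfloor n^{1/3}\rfloor$ gives, for large $n$,
\[
c\,n^{-1/3}\le\inf_{h,g}\sup_{P\in\cP_0}\cE(P)\le\inf_{h,g}\sup_{P\in\cP(K,M,b)}\cE(P)\le c'\,n^{-1/3}(\log n)^2,
\]
where $c'$ depends on $K$, $M$ and $b$. Every class between these two has the same rate, however much smoothness in $x$ it imposes.

To see that the barrier is specific to the procedure, consider a local version of the splitting scheme of \citet{yk}. Compute $C_{\min}(\cdot,x,\alpha)$ from half of $\cD$, and let $\hat k(x)$ and $\hat r(x)$ be its model and radius. Then run split conformal prediction on the other half, with score $|y-f_{\hat k(x)}(x)|-\hat r(x)$. The resulting interval $C^{\rm sp}_\alpha$ has coverage at least $1-\alpha$. Its analysis is routine, and we include it as a benchmark. Let $\bar F_k(t\mid x)$ be the $H(x,\cdot)$-weighted average of $F_k(t\mid\cdot)$ over $[0,1]$, and put
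\[
\beta=\int_0^1\max_k\sup_t|\bar F_k(t\mid x)-F_k(t\mid x)|\,dx.
\]

\begin{proposition}\label{prop:split}
For $P\in\cP(K,M,b)$ and $\alpha\in\cA$, we have $\E|C^{\rm sp}_\alpha|-\ell^*(\alpha)\lesssim m^{-1/2}+\beta$.
\end{proposition}

\begin{proof}
Let $e(x)$ be the largest error, over $k$ and $t$, of the weighted empirical distribution functions from the first half, and let $\bar e=\int_0^1e$. Symmetrization and L\'evy's inequality give $\E\bar e\lesssim m^{-1/2}+\beta$. The lower bound on the densities gives $\hat r(x)\le\min_kq_k^*(x,\alpha)+O(e(x))$. It also shows that, given the first half, a new score is at most $Mv$ with probability at least $1-\alpha-\bar e+v$, for $0\le v\le\alpha$. Scores are bounded by $2M$. The conformal threshold is therefore at most $40M\{\bar e+(V-1+\alpha)_+\}$, where $V$ is the corresponding uniform order statistic. Finally, $\E|V-1+\alpha|\lesssim n^{-1/2}$.
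\end{proof}

On $\cP_0$ we have $\beta=0$, which gives the comparison in Table~\ref{tab}. If $\partial_xF_k$ is uniformly bounded and uniformly Lipschitz in $x$, Taylor expansion gives $\beta=O(h^2)$, since the first-order boundary term integrates to $O(h^2)$. Splitting then attains $n^{-2/5}$.

\begin{table}[ht]
\centering
\caption{Worst-case averaged excess length over $\cP_0$.}\label{tab}
\begin{tabular}{cccc}
\hline\hline
 & LCP-MS, $g\le m^{-1/2}$ & LCP-MS, best $g$ & splitting\\
$h$ & (lower bound) & (up to logarithms) & (upper bound)\\
\hline
$n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-1/3}$\\
$n^{-1/5}$ & $n^{-1/5}$ & $n^{-3/10}$ & $n^{-2/5}$\\
fixed & constant & $n^{-1/4}$ & $n^{-1/2}$\\
\hline\hline
\end{tabular}
\end{table}

\section{Discussion}

The loss in Theorem~\ref{thm:lower} comes from combining two steps. The unseen response is given its most favourable value separately at each calibration point, and the resulting bracket is applied to intervals that are not nested. The oracle level itself behaves well: by Lemma~\ref{lem:loc}, it is within $O_{\pr}(g+m^{-1/2})$ of $\alpha$. One consequence is that the grid is a statistical tuning parameter. When $h$ is polynomially larger than $n^{-1/3}$, refining the grid can make the worst-case error polynomially larger.

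Our examples use nearly tied models. They conflict neither with the validity theorem of \citet{ww} nor with those authors' expectation of oracle behaviour for well-separated models. The constants are not optimized, and we make no claim about the size of the effect in their simulations.

Theorem~\ref{thm:upper} concerns an average over levels, coarse grids and a fixed number of models. We have not proved a matching upper bound for fine grids. The dependence on $K$, and the rates for multivariate covariates, also remain open.

\end{document}
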